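\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1 \,\big\|\, #2\right)}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\esc}{\varepsilon_{\mathrm{score}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Sharp KL-Convergence for Diffusion Models\\ under Minimal Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models can be sampled by alternating a step of the Probability Flow ODE with a shorter noising step. Jain and Zhang proved that this sampler reaches KL error $O(\varepsilon^2)$ from a slightly noised target in $\tilde O(d/\varepsilon)$ iterations, given only a finite second moment and an $L^2$-accurate score. The hard part is to bound the change of the score along the ODE, which they do through a series of identities for its Jacobian and Laplacian. We give a short, self-contained proof of their bound for the same sampler and time grid, with no extra logarithmic factor. Those identities are replaced by one inequality that holds along each trajectory. It follows from differentiating Bayes' rule once and applying Cauchy--Schwarz, and its expectation is controlled by moments of a $\chi^2$ variable.
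\end{abstract}

\section{Introduction}

A diffusion model corrupts data with Gaussian noise, learns the \emph{score} of each corrupted distribution, and generates samples by undoing the corruption \cite{ho,song}. Generation can follow either a reverse SDE or the Probability Flow ODE. In both cases the cost is the number of discretization steps, and one would like to bound it without assuming that the data distribution is smooth.

In this setting, Benton et al.\ \cite{benton} showed that $\tilde O(d/\varepsilon^2)$ steps give KL error $\varepsilon^2$ in dimension $d$. Jain and Zhang \cite{jz} reduced this to $\tilde O(d/\varepsilon)$. Their argument quickly reduces the problem to the derivative of the score along the ODE. Direct moment estimates bound the square of this derivative by order $d^3$, whereas the theorem needs order $d^2$. Most of their nineteen lemmas serve to gain this factor. They use the Fokker--Planck equation of the score, repeated integration by parts, an inequality with exponents tuned to $\log d$, and a weighted summation by parts for three different functionals. This suggests the following question:
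\begin{quote}
\emph{Can the sharp KL bound be proved without estimating spatial derivatives of the score?}
\end{quote}

We show that it can. Up to scaling, the score is the posterior mean $v$ of the noise given the current point. Along an ODE trajectory, $v$ changes only because the posterior weights change. The speed of this reweighting is bounded by a $\chi^2$ fluctuation plus the rate at which $\|v\|^2$ decreases. The first term has known moments, and the second integrates to a boundary term. This is Lemma~\ref{lem:key}, and it is the only estimate we need beyond the standard reduction.

\subsection{Related Work}

\paragraph{SDE-based generation.}
Chen, Lee and Lu \cite{cll} obtained KL bounds without smoothness by averaging posterior moments of the noise into Gaussian moments, a device we also use. Benton et al.\ \cite{benton} gained a factor of $d$ by recognizing the main error term as a time derivative, and our proof follows the same principle. Li and Yan \cite{liyan} proved that $\tilde O(d/\varepsilon)$ steps of DDPM suffice in total variation.

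\paragraph{ODE-based generation.}
Adding noise after an ODE step turns a mean square error into a bound in TV or KL \cite{pfode,lijiao,consistency}. We take this reduction from \cite{jz} and reprove it as Lemma~\ref{lem:agg}. The closest alternative to the proof in \cite{jz} is that of Jiao, Zhou and Li \cite{jzl}, who apply the same kind of reduction to DDPM. They first bound the discretization error by an integral of the squared operator norm of the posterior covariance, and then estimate that integral separately. For $K$ steps and a second moment polynomial in $K$, this gives a discretization error of order $d^2\log^4K/K^2$, with improvements under a relaxed smoothness condition. Our proof needs no estimate of the covariance matrix, and it keeps the three logarithmic factors of \cite{jz}. Other samplers achieve a better dependence on $\varepsilon$ \cite{ccdr,jy}; we consider only the sampler of \cite{jz}.

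\paragraph{Posterior calculus along the flow.}
It is well known that derivatives of Gaussian posterior means are posterior covariances \cite{dps}. Brosse and Dalalyan \cite{bd} use this to express the acceleration of the ODE through conditional moments of the noise, and Eq.~\eqref{eq:Dv} below is a form of that identity. Distribution-free bounds on the acceleration are also studied in \cite{dfree}. For data supported on a cube, Wang and Zhang \cite[Appendix H]{wz} work along trajectories to control the posterior mean in directions of high posterior variance, with a step closely related to Eq.~\eqref{eq:energy}. Our contribution is the short route from such calculations to the full theorem of \cite{jz}.

\section{Preliminaries and Setup}

\paragraph{Forward process and ODE.}
Let $p_t$ be the law at time $t$ of the Ornstein--Uhlenbeck (OU) process $dX_t=-X_t\,dt+\sqrt2\,dw_t$ in $\mathbb R^d$, started from $\pdata$. Thus $p_t$ is the law of
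\begin{equation}\label{eq:fwd}
e^{-t}y+\sigma_t\eta,\qquad \sigma_t=\sqrt{1-e^{-2t}},
\end{equation}
where $y\sim\pdata$ and $\eta\sim\mathcal N(0,I_d)$ are independent. The score is $s(t,\cdot)=\nabla\log p_t$, and the Probability Flow ODE is
\begin{equation}\label{eq:ode}
x'(t)=-x(t)-s(t,x(t)).
\end{equation}
Throughout, $x(t)$ is the solution with $x(T)\sim p_T$. It satisfies $x(t)\sim p_t$ for all $t>0$ (Lemma~\ref{lem:flow}).

\paragraph{Assumptions.}
Fix a grid $0<\delta=t_0<t_1<\dots<t_{K+1}=T$ with steps $h_k=t_k-t_{k-1}$, and let $\hat s$ be the learned score. We make the two assumptions of \cite{jz}.

\begin{assumption}\label{as:score}
The errors $\varepsilon_k^2=\E_{x\sim p_{t_k}}\|\hat s(t_k,x)-s(t_k,x)\|^2$ satisfy $\sum_{k=1}^{K+1}h_k\varepsilon_k^2\le T\esc^2$.
\end{assumption}

\begin{assumption}\label{as:moment}
The second moment $m_2=\E_{y\sim\pdata}\|y\|^2$ is finite.
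\end{assumption}

\subsection{Notations}\label{sec:notation}

Given $t>0$ and $x\in\mathbb R^d$, we regard the noise in Eq.~\eqref{eq:fwd} as a function of $y$, and write $\av{\cdot}$ for the posterior average over $y$:
\begin{equation}\label{eq:post}
\eta=\frac{x-e^{-t}y}{\sigma_t},\qquad
\av{f}=\frac{\int f\,e^{-\|\eta\|^2/2}\,\pdata(dy)}{\int e^{-\|\eta\|^2/2}\,\pdata(dy)},\qquad
v=\av{\eta}.
\end{equation}
At a fixed time $t$, the symbol $\E$ and the norms $\|\cdot\|_{L^p}$ refer to drawing $x\sim p_t$ and then $y$ from this posterior. By Bayes' rule this is the joint law in Eq.~\eqref{eq:fwd}. Hence $\eta\sim\mathcal N(0,I_d)$ under $\E$, and $\av{\cdot}$ is conditional expectation given $x$.

The score along the trajectory is $S(t)=s(t,x(t))$. Inner products are written $a\cdot b$. The relation $P\lesssim Q$ hides an absolute constant, and $P\asymp Q$ means $P\lesssim Q\lesssim P$.

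\section{Main Results}

Algorithm~\ref{alg} is the sampler of \cite{jz}, indexed as in their proof. Each iteration goes back from $t_k$ to $t_{k-2}$ along the ODE with the learned score frozen, and then forward to $t_{k-1}$ along the OU process. The law of $\hat x_k$ is denoted $\hat p_{t_k}$.

\begin{algorithm}[H]
\caption{ODE step followed by noising \cite{jz}}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\hat x_{K+1}\sim\mathcal N(0,I_d)$
\FOR{$k=K+1,K,\dots,2$}
\STATE Let $F_k(x)=e^{h_k+h_{k-1}}x+(e^{h_k+h_{k-1}}-1)\,\hat s(t_k,x)$
\STATE Draw $\hat x_{k-1}\sim\mathcal N\big(e^{-h_{k-1}}F_k(\hat x_k),\,(1-e^{-2h_{k-1}})I_d\big)$
\ENDFOR
\STATE \textbf{Output} $\hat x_1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $T\ge1$, $0<\delta<T$, $L=\log(1/\delta)+T$ and $K>dL$. There is a unique $c>0$ for which the grid can be chosen with $h_k=c\min\{1,t_k\}$ for all $k$, and it satisfies $c\le L/K<1/d$. If $d=1$, suppose also that $c\le1/2$. On this grid, under Assumptions~\ref{as:score} and~\ref{as:moment}, Algorithm~\ref{alg} satisfies
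\begin{equation}\label{eq:main}
\KL{p_{t_1}}{\hat p_{t_1}}\lesssim (d+m_2)e^{-2T}+d^2c^3K+T\esc^2 .
\end{equation}
\end{theorem}

This is the main theorem of \cite{jz}, which is stated there with $e^{-T}$ in place of $e^{-2T}$. The condition $c\le1/2$ is automatic for $d\ge2$. It is not written in their statement, but their proof also takes $c<1/2$. For $d=1$ any fixed bound below $1$ would do, and the theorem is false without one (Remark~\ref{rem:one}). The complete proof is in Appendix~\ref{app}.

Since $d^2c^3K\le d^2L^3/K^2$, the iteration complexity follows at once.

\begin{corollary}
Let $\varepsilon,\delta\in(0,1)$, $T=\max\{1,\log((d+m_2)/\varepsilon^2)\}$ and $K=\lceil 2dL^{3/2}/\varepsilon\rceil$. Under Assumptions~\ref{as:score} and~\ref{as:moment}, on the grid of Theorem~\ref{thm:main}, we have $\KL{p_{t_1}}{\hat p_{t_1}}\lesssim\varepsilon^2+T\esc^2$.
\end{corollary}

\section{Proof Sketch}

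\paragraph{From KL to the change of the score.}
An iteration that solved the ODE exactly would map $p_{t_k}$ to $p_{t_{k-1}}$. Its transition kernel and that of Algorithm~\ref{alg} are Gaussians with the same covariance. The chain rule for KL therefore bounds the discretization error by a constant times $c^2\int_\delta^T\sigma_t^4\,\E\|S'(t)\|^2dt$ (Lemma~\ref{lem:agg}). Since $S=-v/\sigma_t$, it remains to control the change of $v$.

\paragraph{Obtaining the factor $d^2$.}
Let $D=\sigma_t^2\frac{d}{dt}$ along a trajectory, and let $W$ be the result of applying $D$ to the logarithm of the normalized posterior weight of $y$. Then $Dv=\av{\eta W}$. Here $\|\eta\|^2$ is of order $d$, and $W$ is quadratic in the noise, so the direct bound on $\E\|Dv\|^2$ is of order $d^3$. However, $W$ differs from $N-v\cdot\eta$ by a term independent of $y$, where $N=\|\eta\|^2-d$ is only of order $\sqrt d$. Multiplying by $W$ and averaging gives
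\[
\av{W^2}=\av{NW}-\tfrac12D\|v\|^2 .
\]
The last term is a total derivative, so $W$ is of order $\sqrt d$ on average over time. This saves the required factor of $d$ (Lemma~\ref{lem:key}).

\section{Conclusion}

The $\tilde O(d/\varepsilon)$ guarantee of Jain and Zhang follows from the chain rule for KL and one inequality along trajectories of the Probability Flow ODE. That inequality involves neither the grid nor the learned score, so it may also be useful for other first-order discretizations.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app}

\subsection{Bounding the KL divergence by the change of the score}

The first lemma is standard. We include its proof to show that a second moment is all it requires.

\begin{lemma}\label{lem:flow}
The score is smooth on $(0,\infty)\times\mathbb R^d$ and equals $-v/\sigma_t$. Solutions of Eq.~\eqref{eq:ode} exist and are unique on $(0,\infty)$, and $x(t)\sim p_t$ for all $t>0$.
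\end{lemma}

\begin{proof}
We have $p_t(x)=(2\pi\sigma_t^2)^{-d/2}\int e^{-\|\eta\|^2/2}\pdata(dy)>0$. Since $\sigma_t'=e^{-2t}/\sigma_t$, for fixed $y$,
\begin{equation}\label{eq:partials}
\nabla_x\eta=\frac{I_d}{\sigma_t},\qquad \partial_t\eta=\frac{x}{\sigma_t}-\frac{\eta}{\sigma_t^2}.
\end{equation}
So every derivative of $e^{-\|\eta\|^2/2}$ in $(t,x)$ is a polynomial in $\eta$ times $e^{-\|\eta\|^2/2}$, and is bounded uniformly in $y$ for $(t,x)$ in a compact set. This justifies differentiation under the integral, here and below, and gives smoothness and $s=-v/\sigma_t$.

Under $\pdata$, the variables $\|\eta\|^2$ and $e^{-\|\eta\|^2/2}$ have nonpositive covariance, because the second is a decreasing function of the first. Hence
\[
\|v\|^2\le\av{\|\eta\|^2}\le\int\|\eta\|^2\,\pdata(dy)\le\frac{2(\|x\|^2+m_2)}{\sigma_t^2}.
\]
The vector field in Eq.~\eqref{eq:ode} is thus smooth with linear growth, so it has a unique global flow. The forward equation of the OU process is $\partial_tp_t=\nabla\cdot(p_t\,(x+s))$. Together with Liouville's formula, it shows that $p_t(x(t))\det\big(\partial x(t)/\partial x(T)\big)$ is constant in $t$. By change of variables, $x(t)\sim p_t$.
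\end{proof}

Suppose now that $h_k=c\min\{1,t_k\}$ with $c\le1/2$. Then $t_{k-1}\ge t_k/2$. Since $\sigma_t^2\asymp\min\{1,t\}$, it follows that
\begin{equation}\label{eq:grid}
h_{k-1}\asymp h_k\asymp c\,\sigma_t^2\qquad\text{for } t\in I_k:=[t_{k-2},t_k],\quad 2\le k\le K+1 .
\end{equation}
The $K$ intervals $I_k$ cover $[\delta,T]$, and almost every point lies in at most two of them.

\begin{lemma}\label{lem:agg}
On such a grid,
\[
\KL{p_{t_1}}{\hat p_{t_1}}\lesssim\KL{p_T}{\mathcal N(0,I_d)}+T\esc^2+c^2\int_\delta^T\sigma_t^4\,\E\|S'(t)\|^2\,dt .
\]
\end{lemma}

\begin{proof}
Replace $F_k$ in Algorithm~\ref{alg} by the exact flow map $x(t_k)\mapsto x(t_{k-2})$. By Lemma~\ref{lem:flow}, the resulting Gaussian kernel maps $p_{t_k}$ to $p_{t_{k-1}}$. Data processing, the chain rule, and the formula for KL between Gaussians of equal covariance give
\begin{equation}\label{eq:step}
\KL{p_{t_{k-1}}}{\hat p_{t_{k-1}}}\le\KL{p_{t_k}}{\hat p_{t_k}}+\frac{\E\|x(t_{k-2})-F_k(x(t_k))\|^2}{2(e^{2h_{k-1}}-1)} .
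\end{equation}
Eq.~\eqref{eq:ode} says that $(e^tx(t))'=-e^tS(t)$, so
\[
x(t_{k-2})-F_k(x(t_k))=\int_{I_k}e^{t-t_{k-2}}\big(S(t)-\hat s(t_k,x(t_k))\big)\,dt .
\]
The exponential is at most $e$, and the bracket has norm at most $\|S(t_k)-\hat s(t_k,x(t_k))\|+\int_{I_k}\|S'(u)\|\,du$. By Cauchy--Schwarz and Eq.~\eqref{eq:grid}, the last term of Eq.~\eqref{eq:step} is therefore
\[
\lesssim h_k\varepsilon_k^2+h_k^2\int_{I_k}\E\|S'(t)\|^2\,dt
\lesssim h_k\varepsilon_k^2+c^2\int_{I_k}\sigma_t^4\,\E\|S'(t)\|^2\,dt .
\]
Sum over $k$ and apply Assumption~\ref{as:score}.
\end{proof}

\subsection{Analysing the posterior along the ODE path}

From here on, the quantities in Eq.~\eqref{eq:post} are evaluated at $x=x(t)$. We write $D=\sigma_t^2\frac{d}{dt}$ for the scaled derivative along the trajectory, with $y$ held fixed.

\begin{lemma}\label{lem:key}
There is a function $G(t,x)\ge0$ with $\E\,G(t,x(t))\lesssim d^2$ for every $t>0$ such that, along every trajectory,
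\begin{equation}\label{eq:key}
\|Dv\|^2\le G-2d\,D\|v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Eq.~\eqref{eq:partials} and $x'=-x+v/\sigma_t$ give $D\eta=v-\eta$. The logarithm of the weight in Eq.~\eqref{eq:post} therefore has derivative $D(-\|\eta\|^2/2)=\eta\cdot(\eta-v)$. Set
\[
W=\eta\cdot(\eta-v)-\av{\eta\cdot(\eta-v)},\qquad N=\|\eta\|^2-d .
\]
Since $\av{D\eta}=0$, the quotient rule applied to $v=\av{\eta}$ yields
\begin{equation}\label{eq:Dv}
Dv=\av{D\eta}+\av{\eta W}=\av{\eta W}.
\end{equation}
We have $\av{W}=0$, and $W-(N-v\cdot\eta)$ does not depend on $y$. Thus
\[
\av{W^2}=\av{NW}-v\cdot\av{\eta W}=\av{NW}-\tfrac12D\|v\|^2 .
\]
Using $2NW\le N^2+W^2$ and rearranging,
\begin{equation}\label{eq:energy}
\av{W^2}\le\av{N^2}-D\|v\|^2 .
\end{equation}
Now apply Cauchy--Schwarz to Eq.~\eqref{eq:Dv}, then the bound $\|\eta\|^2=d+N\le2d+N^2/(4d)$, and then Eq.~\eqref{eq:energy}:
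\[
\|Dv\|^2\le\av{\|\eta\|^2W^2}\le2d\av{W^2}+\frac{\av{N^2W^2}}{4d}
\le\underbrace{2d\av{N^2}+\frac{\av{N^2W^2}}{4d}}_{=:\,G}-\,2d\,D\|v\|^2 .
\]

It remains to bound $\E G$. By Section~\ref{sec:notation}, $N$ is a centered $\chi^2_d$ variable, so $\E N^2=2d$ and $\E N^4=12d(d+4)$. In particular $\|N\|_{L^4}\le3\sqrt d$. H\"older's inequality and the fact that conditional expectation contracts $L^p$ give
\[
\|W\|_{L^4}\le2\|\eta\|_{L^8}\|\eta-v\|_{L^8}\le4\|\eta\|_{L^8}^2=4\|d+N\|_{L^4}\le16d .
\]
Hence $\E G\le4d^2+\|N\|_{L^4}^2\|W\|_{L^4}^2/(4d)\lesssim d^2$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:main}}

\paragraph{The step size.}
Start at $T$ and apply the map $t\mapsto t-c\min\{1,t\}$ a total of $K+1$ times. The result is continuous in $c\in[0,1]$ and strictly decreasing on $[0,1)$. It equals $T$ at $c=0$. At $c=1$ it equals $\max\{T-K-1,0\}$, which is less than $\delta$ because $K>L\ge T-\delta$. So exactly one $c\in(0,1)$ gives $t_0=\delta$. Moreover, any admissible $c>0$ satisfies
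\[
c(K+1)=\sum_{k=1}^{K+1}\frac{h_k}{\min\{1,t_k\}}\le\int_\delta^T\frac{dt}{\min\{1,t\}}\le L .
\]
Thus $c\le L/K<1/d$, and $c\le1/2$ holds in all cases covered by the theorem.

\paragraph{Discretization error.}
From $S=-v/\sigma_t$ and $D\sigma_t=e^{-2t}\sigma_t$ we get $\sigma_t^2S'=(e^{-2t}v-Dv)/\sigma_t$. Lemma~\ref{lem:key} then gives
\[
\sigma_t^4\|S'\|^2\le\frac{2\|v\|^2+2\|Dv\|^2}{\sigma_t^2}\le\frac{2\|v\|^2+2G}{\sigma_t^2}-4d\,\frac{d}{dt}\|v\|^2 .
\]
Integrate along each trajectory and then take expectations. Since $\E\|v\|^2\le\E\|\eta\|^2=d$ at every time, including $t=\delta$,
\[
\int_\delta^T\sigma_t^4\,\E\|S'\|^2\,dt\lesssim d^2\int_\delta^T\frac{dt}{\sigma_t^2}+d\,\big(d-\E\|v(T)\|^2\big).
\]
By Eq.~\eqref{eq:grid}, each $I_k$ contributes $O(c)$ to the integral on the right, so that integral is $O(cK)$. For the last term, recall that $v$ is the best $L^2$ predictor of $\eta$ from $x$. At time $T\ge1$ this gives
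\[
d-\E\|v\|^2=\E\|\eta-v\|^2\le\E\|\eta-x/\sigma_T\|^2=m_2e^{-2T}/\sigma_T^2\lesssim m_2e^{-2T}.
\]
As $c^2d\le1$, we conclude that
\begin{equation}\label{eq:disc}
c^2\int_\delta^T\sigma_t^4\,\E\|S'\|^2\,dt\lesssim d^2c^3K+m_2e^{-2T}.
\end{equation}

\paragraph{Initialization error.}
The law $p_T$ is a mixture of the Gaussians $\mathcal N(e^{-T}y,\sigma_T^2I_d)$. By convexity of KL and $T\ge1$,
\[
\KL{p_T}{\mathcal N(0,I_d)}\le\tfrac12\big(m_2e^{-2T}+d(\sigma_T^2-1-\log\sigma_T^2)\big)\lesssim(d+m_2)e^{-2T}.
\]
Substituting this and Eq.~\eqref{eq:disc} into Lemma~\ref{lem:agg} proves Eq.~\eqref{eq:main}. \qed

\begin{remark}[The step size in dimension one]\label{rem:one}
The condition $c\le1/2$ enters only through the constants in Eq.~\eqref{eq:grid} and Lemma~\ref{lem:agg}. The same proof covers $c\le c_0$ for any $c_0<1$, with a constant depending only on $c_0$.

No constant works for all $c<1$, even with $e^{-T}$ in the first term. Take $d=1$ and $\pdata=\mathcal N(0,1)$, so that $p_t=\mathcal N(0,1)$ and $s(t,x)=-x$. Use the grid with $t_2=1$, for which $\delta=(1-c)^2$, $h_1=c(1-c)$, $h_2=c$ and $T=1+(K-1)c$. The hypothesis $K>L$ holds for large $K$. Let $\hat s$ be exact except at $t_2$, where we choose it so that $F_2$ is a constant $b$. There $\hat s-s=(b-x)/(e^{h_1+h_2}-1)$, so we may take $T\esc^2=(b^2+1)/c$. On the other hand, $\KL{p_{t_1}}{\hat p_{t_1}}\ge b^2/(2(e^{2h_1}-1))$. Letting $b\to\infty$ shows that the constant must be at least $c/(2(e^{2c(1-c)}-1))$, which diverges as $c\to1$.
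\end{remark}

\end{document}
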